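\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pg}{p_{\rm guess}}
\newcommand{\pe}{p_{\rm err}}
\newcommand{\SD}{{\rm SD}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}

\title{\textbf{Universal sources of symmetric distinguishability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
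\maketitle

\begin{abstract}
We study how informative a single classical--quantum source must be if conditional doubly stochastic (CDS) maps are to convert it into \emph{every} source with a bounded amount of symmetric distinguishability. All sources have the same alphabet and arbitrary finite dimension. For $n$-bit strings with classical side information and conditional min-entropy at least $h$, there is such a universal source with min-entropy at least $h-\log(1+h)$. We prove that with quantum side information every universal source allows the whole string to be guessed with error probability at most $2^{h-n}$. Thus a source that can reproduce every one-bit leak retains at most one bit of min-entropy. An ensemble of pure states attains the bound up to a factor $(1-2^{-h/2})^2$, and both bounds extend to approximate conversion. We also consider $n$-bit keys within trace distance $\delta\le1-2^{-n}$ of an ideal key. The optimal distance of a universal key lies between $\sqrt\delta-2^{-n/2}$ and $\sqrt\delta+\delta$, whereas classically it is at most $\delta(2+\ln(1/\delta))$. Finally, for two letters and $M\ge2+\sqrt2$, universality for $\log M$ SD-bits costs exactly $\log(M\sqrt{2M-1})$ SD-bits.
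\end{abstract}

\tableofcontents

\section{Introduction}

Many guarantees in information theory and cryptography have to hold for all side information that obeys a given bound. Such a guarantee is easiest to establish when the class has a strongest member, from which all the others can be produced. The erasure channel plays this role among classical binary symmetric-output channels with a given error probability \cite{RU08}, and a strongest mechanism underlies the optimal composition theorem of differential privacy \cite{KOV17}. When there is no strongest member, one looks for the least informative object that still produces the whole class \cite{LHU13}.

In this paper, we pose this problem in the resource theory of symmetric distinguishability (SD) of Salzmann, Datta, Gour, Wang, and Wilde \cite{SDGWW21}. They showed that every two-letter source can be converted into a golden unit with the same SD. The golden unit is therefore the \emph{weakest} source at its level. We ask about the opposite end: how much resource must a source contain if it can be diluted into all sources at a given level? For large alphabets, the answer is very different for classical and for quantum side information.

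\subsection{Overview of universal sources}

A source with $k$ letters is a classical--quantum (c-q) state
\begin{equation}
\rho_{XA}=\sum_{x=1}^k\kb{x}\otimes\rho_x,\qquad \rho_x\ge0,\qquad\sum_x\Tr\rho_x=1,
\end{equation}
where the prior is absorbed into the operators $\rho_x$. The free operations are the conditional doubly stochastic (CDS) maps \cite{GGH18,SDGWW21}: the holder of $A$ applies an instrument, and the letter is relabeled by a permutation that depends on the outcome. We call a source \emph{universal} for a class if it can be converted into each member by a CDS map. The map may depend on the member, and the universal source need not belong to the class.

Relabeling is what makes the question meaningful. Without it, side information from which any chosen bit of a string can be produced determines the string. With it, knowing one bit is equivalent to knowing any other, and classical universal sources are cheap (Proposition~\ref{prop:classical}).

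The closest earlier results restrict the system from which a target is prepared. Huang and Shi \cite{HS17} found c-q states with very little quantum side information that cannot be approximately prepared even from a large amount of \emph{classical} side information. Jain, Radhakrishnan, and Sen \cite{JRS03} and Bab Hadiashar and Nayak \cite{BN20} showed that ensembles of random projections cannot be prepared from a system of much smaller \emph{dimension}. Our hard targets are also ensembles of random projections. However, our universal source is quantum and its dimension is unrestricted. No single target can then give an obstruction, because each target produces itself. For two letters, Renes \cite{Ren18} identified the weakest channel of given trace distance and the strongest channel of given fidelity. We know of no earlier treatment of universal quantum sources for min-entropy or for the secrecy of a key.

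\subsection{Main results}

Throughout, all sources in a statement have the same alphabet of size $k\ge2$, quantum systems have arbitrary finite dimension, and $\log$ has base two.

\begin{itemize}
\item Let $1\le L\le k$. Among the sources that are universal for guessing probability at most $1/L$, the supremum of the error probability lies between $(\sqrt L-1)^2/k$ and $L/k$. The two bounds are asymptotically equal whenever $L\to\infty$. We also give the trade-off with the infidelity of the conversion, up to a term that vanishes as $k\to\infty$ (Theorem~\ref{thm:guess}).

\item Up to any fixed additive accuracy, the converse already follows from universality for targets on $\log k+\log\log k+O(1)$ qubits, however large the universal source is (Theorem~\ref{thm:guess}).

\item Let $0<\delta\le1-1/k$. Among the sources that are universal for trace distance at most $\delta$ from the free states, the infimum of that distance lies between $\sqrt\delta-k^{-1/2}$ and $\sqrt\delta+\delta$ (Theorem~\ref{thm:key}).

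\item For $k=2$ and $M\ge2+\sqrt2$, the least SD of a source that is universal for $\log M$ SD-bits is $\log(M\sqrt{2M-1})$. The overhead thus tends to a factor $3/2$ (Theorem~\ref{thm:binary}).
\end{itemize}

Section~\ref{sec:ingredients} collects definitions, introduces the pure-state sources used for achievability, and treats classical side information. Section~\ref{sec:main} contains the results for general alphabets, and Section~\ref{sec:binary} the result for two letters. We end with examples and open questions.

\section{Some key ingredients}\label{sec:ingredients}

\subsection{Sources, CDS maps, and universality}

A CDS map acts as
\begin{equation}
\cN(\rho)_y=\sum_{f\in S_k}\mathcal E_f(\rho_{f^{-1}(y)}),
\end{equation}
where the $\mathcal E_f$ are completely positive and their sum is trace preserving. We write $\omega\succ\rho$ if $\rho=\cN(\omega)$ for some CDS map $\cN$. The free states are $I_X/k\otimes\sigma$, with $\sigma$ a state. We use two resource measures:
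\begin{equation}\label{eq:measures}
\pg(\rho)=\min\{\Tr Z: Z\ge\rho_x\ \forall x\},\qquad
\Delta(\rho)=\min_\sigma\tfrac12\|\rho_{XA}-I_X/k\otimes\sigma\|_1 .
\end{equation}
The first is the optimal probability of guessing the letter, and $-\log\pg$ is the conditional min-entropy \cite{KRS09}. The second is the secrecy parameter of $X$ as a key. Neither increases under CDS maps. We put $\pe=1-\pg$. For $k=2$, the number of SD-bits is $\SD(\rho)=-\log(2\pe(\rho))$ \cite{SDGWW21}.

The \emph{heralded mixture} $\bigoplus_iq_i\omega^i$ is the source that equals $\omega^i$ with probability $q_i$, with $i$ recorded in the side information. Its guessing probability is the average of those of the $\omega^i$, and its $\Delta$ is at most the average. If $\omega^i\succ\rho^i$ for all $i$, then $\bigoplus_iq_i\omega^i\succ\sum_iq_i\rho^i$.

Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Put $\theta(p)=\arcsin\sqrt p$ for $p\in[0,1]$ and $\theta(p)=\pi/2$ for $p>1$. Data processing for the fidelity gives, for states $\rho,\sigma$ and $0\le E\le I$,
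\begin{equation}\label{eq:angle}
|\theta(\Tr E\rho)-\theta(\Tr E\sigma)|\le\arccos F(\rho,\sigma).
\end{equation}
If $Q$ is a projection with $\Tr Q\rho>0$, then the state $\rho^Q=Q\rho Q/\Tr Q\rho$ satisfies
\begin{equation}\label{eq:gentle}
F(\rho,\rho^Q)^2=\Tr Q\rho,\qquad \tfrac12\|\rho-\rho^Q\|_1\le\sqrt{1-\Tr Q\rho}.
\end{equation}

\begin{definition}[Universal source]
Let $\eps\in[0,1]$. A source $\omega$ is \emph{$\eps$-universal} for a class of sources if, for every $\rho$ in the class, there is a CDS map $\cN$ with $F(\cN(\omega),\rho)^2\ge1-\eps$. For $\eps=0$ we call it \emph{universal}.
\end{definition}

\subsection{Pure units}

Let $\ket+=k^{-1/2}\sum_x\ket x$. For $\beta\in[1/k,1]$, the \emph{pure unit} $\psi^{(\beta)}$ has a uniform prior and the states
\begin{equation}
\ket{\psi_x}=\sqrt\beta\,\ket+ +\sqrt{\frac{(1-\beta)k}{k-1}}\Big(\ket x-\frac{\ket+}{\sqrt k}\Big).
\end{equation}
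These are unit vectors with pairwise inner product $c=(k\beta-1)/(k-1)$. The source $\psi^{(1/k)}$ reveals the letter, the source $\psi^{(1)}$ is free, and
\begin{equation}\label{eq:unitangle}
\arccos F(\psi^{(\beta)},\psi^{(\beta')})=|\theta(\beta)-\theta(\beta')| .
\end{equation}
Every measurement errs with probability $1-1/k$ on $\psi^{(1)}$. Comparing with this source, and using \eqref{eq:angle} for the first inequality, we get
\begin{equation}\label{eq:unitvalues}
\theta\big(\pe(\psi^{(\beta)})\big)\ge\theta(\beta)-\theta(1/k),\qquad
\Delta(\psi^{(\beta)})\le\sqrt{1-\beta}.
\end{equation}

The next lemma combines Uhlmann's theorem, symmetrization, and the Gram matrix criterion for converting pure states \cite{CJW04}. For two letters it is the upgrade to pure states described in \cite{Ren18}.

\begin{lemma}\label{lem:pure}
Let $\beta\in[1/k,1]$. Each of the following conditions implies $\psi^{(\beta)}\succ\rho$:
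\begin{enumerate}
\item[(a)] the $\rho_x$ have purifications $v_x$ with $\|\sum_xv_x\|^2\ge k\beta$;
\item[(b)] $F(\rho,\phi)^2\ge\beta$ for some free state $\phi$;
\item[(c)] $\pg(\rho)\le1/(k\beta)$.
\end{enumerate}
In particular, $\psi^{(1/k)}\succ\rho$ for every $\rho$.
\end{lemma}

\begin{proof}
Assume (a), and let $w_x=\sqrt{k/k!}\sum_fv_{f(x)}\otimes\ket f$. These are unit vectors with pairwise inner product $c'=(\|\sum_xv_x\|^2-1)/(k-1)\ge c\ge0$. Choose unit vectors $\varphi_x$ with pairwise inner product $c/c'$, or arbitrary ones if $c'=0$. Then $\psi_x\mapsto w_x\otimes\varphi_x$ extends to an isometry. Apply it, measure $f$, relabel $x$ as $f(x)$, and discard all systems except $A$. The operator attached to the letter $y$ is $\sum_f\frac1k\frac k{k!}\rho_y=\rho_y$.

If (b) holds with $\phi=I_X/k\otimes\sigma$, then $\sum_xF(\rho_x,\sigma)\ge\sqrt{k\beta}$. Fix a purification $v$ of $\sigma$. Uhlmann's theorem gives purifications $v_x$ with $\langle v,v_x\rangle=F(\rho_x,\sigma)$, and (a) follows.

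If (c) holds, take an optimal $Z$ in \eqref{eq:measures} and $\sigma=Z/\Tr Z$. Since $F(\rho_x,Z)\ge\Tr\rho_x$, we get $\sum_xF(\rho_x,\sigma)\ge(\Tr Z)^{-1/2}\ge\sqrt{k\beta}$. This is (b).
\end{proof}

\subsection{Classical side information}

A source is classical if its operators commute, so that it is a joint distribution $P(x,y)$. The following elementary bounds are our benchmark.

\begin{proposition}\label{prop:classical}
Let $1\le L\le k$ and $0<\delta<1$.
\begin{enumerate}
\item[(i)] The classical sources with $\pg\le1/L$ have a classical universal source with $\pg\le(1+\ln L)/L$.
\item[(ii)] The classical sources with $\Delta\le\delta$ have a classical universal source with $\Delta\le\delta(2+\ln(1/\delta))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\lambda^{(\ell)}$ be the source with no side information whose letter is uniform on $\{1,\dots,\ell\}$. Then $\lambda^{(\ell)}\succ\lambda^{(\ell')}$ for $\ell\le\ell'$. For random $\ell$ we use the same symbol for the heralded mixture. It has $\pg=\E[1/\ell]$ and $\Delta\le\E[1-\ell/k]$. We write a random $\ell$ as a nondecreasing function $\ell(U)$ of a variable $U$ that is uniform on $(0,1]$.

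Given $P$, let $S_{y,s}=\{x:P(x,y)>s\}$ for $s>0$. Draw $(y,s)$ with density $|S_{y,s}|$, and then draw $x$ uniformly from $S_{y,s}$. This produces $P$. Hence $\lambda^{(\ell)}\succ P$ for $\ell=|S_{y,s}|$, and $\E[1/\ell]=\sum_y\max_xP(x,y)=\pg(P)$.

(i) We have $U/\ell(U)\le\E[1/\ell]\le1/L$, so $\ell(U)\ge\ell_\star\coloneqq\lceil LU\rceil$. Thus $\lambda^{(\ell_\star)}$ is universal, and $\E[1/\ell_\star]\le\E\min\{1,1/(LU)\}=(1+\ln L)/L$.

(ii) By dephasing, the nearest free state can be taken to be a distribution $\sigma(y)/k$. The function $P'(x,y)=\min\{P(x,y),\sigma(y)/k\}$ has mass $a\ge1-\delta$. So $P=(1-\delta)P'/a+\delta P''$ for a distribution $P''$.

Apply the level-set construction to $P'$, with density $|S_{y,s}|/a$. Under the probability density $k$ on $\{(y,s):0<s<\sigma(y)/k\}$, the variable $V=|S_{y,s}|/k$ has mean $a$. Therefore $\E[\ell/k]=\E[V^2]/a\ge a$, which gives $U(1-\ell(U)/k)\le\delta$. It follows that $\ell(U)\ge\ell_\star\coloneqq\max\{1,\lceil k(1-\delta/U)\rceil\}$. The source $(1-\delta)\lambda^{(\ell_\star)}\oplus\delta\lambda^{(1)}$ is thus universal. Its $\Delta$ is at most $\delta+\E\min\{1,\delta/U\}=\delta(2+\ln(1/\delta))$.
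\end{proof}

\section{Universal SD-dilution}\label{sec:main}

\subsection{Universal sources for a given min-entropy}

\begin{definition}
For $1\le L\le k$ and $\eps\in[0,1]$, let $e_k^\eps(L)$ be the supremum of $\pe(\omega)$ over all $\omega$ that are $\eps$-universal for the class $\{\rho:\pg(\rho)\le1/L\}$.
\end{definition}

\begin{theorem}\label{thm:guess}
For all $k\ge2$, $1\le L\le k$, and $\eps\in[0,1]$,
\begin{equation}\label{eq:main}
\min\Big\{\theta(L/k)+\theta(\eps),\frac\pi2\Big\}-\theta(1/k)\le\theta\big(e_k^\eps(L)\big)\le\theta(L/k)+\theta(\eps).
\end{equation}
In particular,
\begin{equation}\label{eq:exact}
\frac{(\sqrt L-1)^2}{k}\le e_k^0(L)\le\frac Lk .
\end{equation}
Moreover, for every $\eta>0$ there is a constant $C'_\eta$, depending only on $\eta$, with the following property. If $d\ge C'_\eta k\ln k$ and $\omega$ is $\eps$-universal for the sources on $\C^d$ with $\pg\le1/L$, then $\theta(\pe(\omega))\le\theta(L/k)+\theta(\eps)+\eta$.
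\end{theorem}

\begin{remark}
By Lemma~\ref{lem:pure}(b), the source $\psi^{(L/k)}$ is universal for all $\rho$ with $k\max_\phi F(\rho,\phi)^2\ge L$. This is the class with conditional \emph{max}-entropy at least $\log L$. For large $L$, the theorem says that the stronger promise on the min-entropy is of almost no help to a universal source.
\end{remark}

\begin{remark}
The error measure of \cite{SDGWW21} is the trace distance divided by the error probability of the target. If it is at most $\eps$, then the infidelity $1-F^2$ is at most $2\eps$. The converse therefore applies to that measure as well.
\end{remark}

\subsection{Universal sources for a given distance from the free states}

\begin{definition}
Let $\Delta_k(\delta)$ be the infimum of $\Delta(\omega)$ over all $\omega$ that are universal for the class $\{\rho:\Delta(\rho)\le\delta\}$.
\end{definition}

\begin{theorem}\label{thm:key}
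For all $k\ge2$ and $0<\delta\le1-1/k$,
\begin{equation}
\sqrt\delta-\frac1{\sqrt k}\le\Delta_k(\delta)\le\sqrt\delta+\delta .
\end{equation}
In particular, $\Delta_k(\delta)/\sqrt\delta\to1$ when $\delta\to0$ and $k\delta\to\infty$.
\end{theorem}

The two theorems are proved in Sections~\ref{sec:proofguess} and~\ref{sec:proofkey}. Both converses rest on the proposition in the next subsection.

\subsection{Properties of projection sources}

For integers $0\le r<d$, let $\mathcal P_{d,r}$ be the class of sources
\begin{equation}
\rho_x=\frac{P_x}{k(d-r)},\qquad P_x\text{ a projection of rank }d-r\text{ on }\C^d .
\end{equation}
Taking $Z=I/(k(d-r))$ and $\sigma=I/d$ in \eqref{eq:measures} shows that its members satisfy
\begin{equation}\label{eq:projvalues}
\pg(\rho)\le\frac{d}{k(d-r)},\qquad\Delta(\rho)\le\frac rd .
\end{equation}

\begin{proposition}\label{prop:structure}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $k\ge2$, $d\ge C_\eta k\ln k$, and $0\le r<d$, and let $\omega$ be $\eps$-universal for $\mathcal P_{d,r}$. Then there are a source $\tau\prec\omega$, projections $Q_x$, and a projective measurement $\{E_x\}_{x=1}^k$ such that the projections $Q=\sum_x\kb x\otimes Q_x$ and $E=\sum_x\kb x\otimes E_x$ satisfy
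\begin{equation}\label{eq:structure}
\Tr Q\tau\ge1-\eps-\eta,\qquad QEQ\ge\Big(\frac rd-\eta\Big)Q .
\end{equation}
\end{proposition}

The proof has two steps. We choose $P_x$ to be the projection onto the kernel of a Gaussian matrix. We first show that a source that can be steered into these kernels for almost all values of the matrices can also be steered into approximate kernels in a space of polynomials. We then show that this space carries a measurement that identifies the letter.

The measurement is suggested by free probability. Large Gaussian matrices are modeled on a Fock space spanned by words \cite{VDN92}, and there one can measure the first letter of the word. We do not use this model in the proof. We credit two related techniques. Moment bounds for Gaussian matrices that are independent of the dimension of the coefficients go back to Haagerup and Thorbj{\o}rnsen \cite{HT99}. Splitting a Gaussian matrix into creation and annihilation parts is used for norm bounds by Bandeira et al.\ \cite{BKNPW26}.

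Let $r\ge1$. Let $g_{xij}$, for $x\le k$, $i\le d$, $j\le r$, be independent standard complex Gaussian variables with $\E|g_{xij}|^2=1$. Let $G_x$ be the $d\times r$ matrix with entries $g_{xij}/\sqrt d$, and write $G=(G_x)_x$. Denote by $\cH_m$ the space of $\C^d$-valued polynomials of degree at most $m$ in the variables $g_{xij},\bar g_{xij}$. It is a finite-dimensional Hilbert space with inner product $\E\langle\xi(G),\zeta(G)\rangle$. Norms of polynomials always refer to this Gaussian inner product. For a $d\times d$ matrix polynomial $T$, let $[T]_m$ be the compression to $\cH_m$ of multiplication by $T$.

For positive semi-definite operators $T=(T_y)_{y\le k}$ on an output system, define
\begin{equation}
v(\omega,T)=\max_{\cN\in{\rm CDS}}\sum_y\Tr\big[T_y\,\cN(\omega)_y\big].
\end{equation}
This is a semi-definite program in the Choi operators of the maps $\mathcal E_f$. Its dual is strictly feasible, and so
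\begin{equation}\label{eq:dual}
v(\omega,T)=\inf\Big\{\Tr W: W>0,\ \ W\otimes I\ge\sum_x\omega_x^{\mathsf T}\otimes T_{f(x)}\ \ \forall f\in S_k\Big\}.
\end{equation}
The loss in the following lemma does not depend on the dimension of $\omega$.

\begin{lemma}[Passing to polynomials]\label{lem:transfer}
Let $T_y(G)$ be $d\times d$ matrix polynomials of degree at most $D$ that are positive semi-definite for every $G$. For every source $\omega$ and integer $J\ge1$,
\begin{equation}
\E\,v(\omega,T(G))\le(k!\,d^2)^{1/(2J)}\,v\big(\omega,([T_y]_{DJ})_y\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be the system of $\omega$, and let $W$ be feasible in \eqref{eq:dual} for the operators $[T_y]_{DJ}$. Define
\[
H_f(G)=\sum_xW^{-1/2}\omega_x^{\mathsf T}W^{-1/2}\otimes T_{f(x)}(G)\ge0 .
\]
By feasibility, the compression of $H_f$ to $A\otimes\cH_{DJ}$ is a contraction. Let $u\in A\otimes\C^d$ be a constant vector. The polynomials $u,H_fu,\dots,H_f^Ju$ all lie in $A\otimes\cH_{DJ}$, so each is obtained from the previous one by this contraction. Hence $\|H_f^Ju\|\le\|u\|$ for all $u$, which means that $\E H_f^{2J}\le I$.

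Put $R(G)=d\,\Tr_{\C^d}\sum_fH_f(G)^{2J}$, so that $\E R\le k!\,d^2I$. Every $Y\ge0$ on $A\otimes\C^d$ satisfies $Y\le d\,(\Tr_{\C^d}Y)\otimes I$, as one sees by averaging over conjugation by the $d^2$ Weyl operators. Thus $H_f^{2J}\le R\otimes I$ for all $f$. Let $s=(k!\,d^2)^{1/(2J)}$. The arithmetic--geometric mean inequality gives
\[
\lambda\le\Big(1-\frac1{2J}\Big)s+\frac{\lambda^{2J}}{2Js^{2J-1}}\qquad(\lambda\ge0).
\]
Applying this to $H_f(G)$ shows that
\[
W(G)=W^{1/2}\Big[\Big(1-\frac1{2J}\Big)sI+\frac{R(G)}{2Js^{2J-1}}\Big]W^{1/2}
\]
is feasible in \eqref{eq:dual} for $T(G)$. Finally $\E\Tr W(G)\le s\Tr W$, and we take the infimum over $W$.
\end{proof}

\begin{lemma}[A measurement on polynomials]\label{lem:measurement}
Let $1\le m\le d$. There is a POVM $\{E_x\}_{x\le k}$ on $\cH_m$ such that, for every $x$ and every unit vector $\xi\in\cH_m$,
\begin{equation}
\|G_x^\dagger\xi\|\le3,\qquad
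\langle\xi,E_x\xi\rangle\ge\frac rd-\frac{2m}d-3\|G_x^\dagger\xi\| .
\end{equation}
\end{lemma}

\begin{proof}
For each variable $g=g_{xij}$, let $a_{xij}=\partial/\partial g$ and $b_{xij}=\partial/\partial\bar g$. Gaussian integration by parts gives $a^\dagger=g-b$ and $b^\dagger=\bar g-a$. These operators obey the canonical commutation relations, and multiplication by $\bar g$ equals $a+b^\dagger$. The self-adjoint number operator $\sum(a^\dagger a+b^\dagger b)$ multiplies a monomial by its degree, up to terms of lower degree. It is therefore at most $m$ on polynomials of degree at most $m$.

Let $(\mathsf c_{\mu\nu})$ be an array of distinct operators among the $a$'s and $b$'s, with $\mu$ taking $t$ values. Let $\zeta_\nu$ be scalar polynomials of degree at most $m$. We claim that
\begin{equation}\label{eq:ccr}
\Big|\sum_\mu\Big\|\sum_\nu\mathsf c_{\mu\nu}^\dagger\zeta_\nu\Big\|^2-t\sum_\nu\|\zeta_\nu\|^2\Big|\le m\sum_\nu\|\zeta_\nu\|^2 .
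\end{equation}
By the commutation relations, the difference on the left equals $\sum_{\mu,\nu,\nu'}\langle\mathsf c_{\mu\nu'}\zeta_\nu,\mathsf c_{\mu\nu}\zeta_{\nu'}\rangle$. By Cauchy--Schwarz, its modulus is at most $\sum_\nu\sum_{\mu,\nu'}\|\mathsf c_{\mu\nu'}\zeta_\nu\|^2$. The bound on the number operator now gives \eqref{eq:ccr}.

On $\cH_m$, write $G_x^\dagger=\mathsf A_x+\mathsf B_x$, where
\[
(\mathsf A_x\xi)_j=d^{-1/2}\sum_ia_{xij}\xi_i,\qquad(\mathsf B_x\xi)_j=d^{-1/2}\sum_ib^\dagger_{xij}\xi_i .
\]
Put $\gamma=m/d\le1$. Using \eqref{eq:ccr} with $\mu=j$ and $\nu=i$, we find for unit $\xi$ that
\begin{equation}\label{eq:B}
r/d-\gamma\le\|\mathsf B_x\xi\|^2\le r/d+\gamma\le2 .
\end{equation}
The map $\xi\mapsto(\mathsf A_x\xi)_x$ takes values in the polynomials of degree at most $m-1$. Its adjoint sends $(\zeta_{xj})$ to the vector with components $d^{-1/2}\sum_{x,j}a_{xij}^\dagger\zeta_{xj}$. By \eqref{eq:ccr} with $\mu=i$ and $\nu=(x,j)$, this adjoint has squared norm at most $1+\gamma$. Hence
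\begin{equation}\label{eq:A}
\sum_x\mathsf A_x^\dagger\mathsf A_x\le(1+\gamma)I\qquad\text{on }\cH_m .
\end{equation}
It follows that $\|G_x^\dagger\xi\|\le2\sqrt2\le3$, and that there is a POVM with $E_x\ge\mathsf A_x^\dagger\mathsf A_x/(1+\gamma)$ for all $x$. For this POVM,
\[
\langle\xi,E_x\xi\rangle\ge\|\mathsf A_x\xi\|^2-\gamma\ge\|\mathsf B_x\xi\|^2-2\|\mathsf B_x\xi\|\,\|G_x^\dagger\xi\|-\gamma .
\]
Inserting \eqref{eq:B} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:structure} --- Universality for projection sources}

\begin{proof}
For $r=0$ we can take $Q=I$, so let $r\ge1$. Put $\kappa=\eta/6$, and fix an integer $N$, depending only on $\eta$, with $e^{-2N\kappa^2/9}\le\eta/2$. Let
\[
J=\lceil\eta^{-1}\ln(k!\,d^2)\rceil,\qquad m=4NJ+2N .
\]
Since $\ln(k!\,d^2)\le k\ln k+2\ln d$, we can choose $C_\eta$ so that $d\ge C_\eta k\ln k$ implies $m/d\le\eta/4$.

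Let $P_y$ be the projection onto $\ker G_y^\dagger$. Almost surely it has rank $d-r$, and then these projections define a member $\rho$ of $\mathcal P_{d,r}$. The test $\sum_y\kb y\otimes P_y$ accepts $\rho$ with certainty. By \eqref{eq:angle}, it accepts any state of squared fidelity at least $1-\eps$ with $\rho$ with probability at least $1-\eps$. The polynomials
\[
T_y(G)=(I-G_yG_y^\dagger/9)^{2N}
\]
have degree $4N$ and satisfy $T_y(G)\ge P_y$ for every $G$. Universality therefore gives $v(\omega,T(G))\ge1-\eps$ almost surely. By Lemma~\ref{lem:transfer}, there is a source $\tau\prec\omega$ on $\cH_{4NJ}$ with
\begin{equation}\label{eq:score}
\sum_y\Tr\big[[T_y]_{4NJ}\,\tau_y\big]\ge e^{-\eta/2}(1-\eps)\ge1-\eps-\eta/2 .
\end{equation}

Regard $\tau$ as a source on $\cH_m\supset\cH_{4NJ}$, and let $K_y=[G_yG_y^\dagger]_m$. By Lemma~\ref{lem:measurement}, $0\le K_y\le9I$. If $\xi\in\cH_{4NJ}$, then $N$ multiplications by $I-G_yG_y^\dagger/9$ keep $\xi$ inside $\cH_m$. Consequently
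\[
\langle\xi,T_y\xi\rangle=\|(I-G_yG_y^\dagger/9)^N\xi\|^2=\langle\xi,(I-K_y/9)^{2N}\xi\rangle .
\]
Let $Q_y$ be the spectral projection of $K_y$ for $[0,\kappa^2]$. Then $(I-K_y/9)^{2N}\le Q_y+(\eta/2)I$, and \eqref{eq:score} gives $\sum_y\Tr Q_y\tau_y\ge1-\eps-\eta$.

A unit vector $\xi$ in the range of $Q_y$ has $\|G_y^\dagger\xi\|^2=\langle\xi,K_y\xi\rangle\le\kappa^2$. The POVM of Lemma~\ref{lem:measurement} thus satisfies
\[
Q_yE_yQ_y\ge(r/d-\eta/2-3\kappa)Q_y=(r/d-\eta)Q_y .
\]
To make the measurement projective, let $V=\sum_x\sqrt{E_x}\otimes\ket x$. Replace $\tau_y$, $Q_y$, and $E_y$ by $V\tau_yV^\dagger$, $VQ_yV^\dagger$, and $I\otimes\kb y$. Since $V$ is an isometry, both inequalities are preserved.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:guess} --- Given min-entropy}\label{sec:proofguess}

\begin{proof}
We begin with achievability. Put $\beta=L/k$, and define $\beta'\in[\beta,1]$ by $\theta(\beta')=\min\{\theta(\beta)+\theta(\eps),\pi/2\}$. If $\pg(\rho)\le1/L$, then Lemma~\ref{lem:pure}(c) gives a CDS map with $\cN(\psi^{(\beta)})=\rho$. By \eqref{eq:unitangle} and data processing, $F(\cN(\psi^{(\beta')}),\rho)^2\ge1-\eps$. So $\psi^{(\beta')}$ is $\eps$-universal, and \eqref{eq:unitvalues} gives the lower bound in \eqref{eq:main}.

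For the converse, let $\eta_0\in(0,1)$, $d\ge C_{\eta_0}k\ln k$, and $r=\lfloor(1-\beta)d\rfloor$. By \eqref{eq:projvalues}, the members of $\mathcal P_{d,r}$ have $\pg\le1/L$. Suppose that $\omega$ is $\eps$-universal for them, and take $\tau,Q,E$ from Proposition~\ref{prop:structure}. We claim that
\begin{equation}\label{eq:finite}
\theta(\pe(\omega))\le\theta(\beta+1/d+\eta_0)+\theta(\eps+\eta_0).
\end{equation}
This is trivial if $\eps+\eta_0\ge1$. Otherwise $\tau^Q$ is defined, and \eqref{eq:structure} and \eqref{eq:gentle} give
\[
\Tr(I-E)\tau^Q\le\beta+1/d+\eta_0,\qquad\arccos F(\tau,\tau^Q)\le\theta(\eps+\eta_0).
\]
Since $\pe(\omega)\le\pe(\tau)\le\Tr(I-E)\tau$, the claim follows from \eqref{eq:angle}.

The function $\theta$ is uniformly continuous. Choosing $\eta_0$ small and $C'_\eta$ large in terms of $\eta$ therefore gives the last statement of the theorem. Letting $\eta\to0$ gives the upper bound in \eqref{eq:main}. Finally, \eqref{eq:exact} follows from $\sin(a-b)\ge\sin a-\sin b$ for $0\le b\le a\le\pi/2$.
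\end{proof}

\subsection{Proof of Theorem~\ref{thm:key} --- Given distance from the free states}\label{sec:proofkey}

\begin{proof}
For achievability, consider $\omega=(1-\delta)\psi^{(1-\delta)}\oplus\delta\psi^{(1/k)}$. By \eqref{eq:unitvalues}, $\Delta(\omega)\le\sqrt\delta+\delta$. To show that $\omega$ is universal we use the construction of Datta and Renner \cite{DR09}. Let $\frac12\|\rho-\phi\|_1\le\delta$ with $\phi$ free, and put
\[
S=\rho+(\phi-\rho)_+=\phi+(\rho-\phi)_+,\qquad Y=\rho^{1/2}S^{-1/2},
\]
with the inverse taken on the support. These operators are block diagonal in $X$, and $Y$ is a contraction with $YSY^\dagger=\rho$. Hence $Y\phi Y^\dagger\le\rho$ and $a\coloneqq\Tr Y\phi Y^\dagger\ge1-\delta$. With $\rho'=Y\phi Y^\dagger/a$, we can therefore write $\rho=(1-\delta)\rho'+\delta\rho''$ for a source $\rho''$. Moreover,
\[
\|(I-Y)\sqrt\phi\|_2^2\le\|(I-Y)\sqrt S\|_2^2=\|\sqrt S-\sqrt\rho\|_2^2\le\Tr S-\Tr\rho\le\delta,
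\]
where we used $\phi\le S$ and $\sqrt\rho\le\sqrt S$. So the Hilbert--Schmidt unit vector $\sqrt\phi$ is within $\sqrt\delta$ of the line spanned by $Y\sqrt\phi$. By Uhlmann's theorem, $F(\rho',\phi)^2\ge1-\delta$. Lemma~\ref{lem:pure} now gives $\psi^{(1-\delta)}\succ\rho'$ and $\psi^{(1/k)}\succ\rho''$, and hence $\omega\succ\rho$.

For the converse, let $\omega$ be universal. Take $\eta\in(0,\delta)$ and $r=\lfloor\delta d\rfloor$, with $d$ so large that Proposition~\ref{prop:structure} applies and $t\coloneqq r/d-\eta>0$. By \eqref{eq:projvalues}, $\omega$ is universal for $\mathcal P_{d,r}$. Let $\tau,Q,E$ be as in the proposition, and put $E^\perp=I-E$. Then $\|QE^\perp\|^2\le1-t$.

The square of $H=Q-E^\perp$ commutes with both projections, and
\[
QHQ=H^2Q=Q-QE^\perp Q\ge tQ,\qquad -E^\perp HE^\perp=H^2E^\perp=E^\perp-E^\perp QE^\perp\ge tE^\perp .
\]
It follows that $Q\operatorname{sgn}(H)Q=|H|Q\ge\sqrt t\,Q$, and likewise $E^\perp\operatorname{sgn}(H)E^\perp\le-\sqrt t\,E^\perp$. A state supported on $Q$ and a state supported on $E^\perp$ are therefore at trace distance at least $\sqrt t$.

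Every free state $\phi$ has $\Tr E\phi=1/k$. By \eqref{eq:gentle}, $\phi$ is within $k^{-1/2}$ of a state supported on $E^\perp$, and $\tau$ is within $\sqrt\eta$ of a state supported on $Q$. Thus
\[
\Delta(\omega)\ge\Delta(\tau)\ge\sqrt t-\sqrt\eta-k^{-1/2}.
\]
Let $d\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Universal elementary sources}\label{sec:binary}

\subsection{The exact cost of universality}

Theorem~\ref{thm:guess} says little about the two-letter, or elementary, sources that are the main subject of \cite{SDGWW21}. Here we label the letters $0$ and $1$. For $M\ge1$, put
\begin{equation}
b=1-\frac1M,\qquad c_\star=\sqrt{1-b^2},\qquad q=\frac{1-b}{c_\star}=\frac1{\sqrt{2M-1}} .
\end{equation}
Let $\chi=\psi^{((1+c_\star)/2)}$ be the pure unit with overlap $c_\star$. It has $\SD(\chi)=\log M$.

\begin{theorem}\label{thm:binary}
Let $k=2$ and $M\ge1$. Every source $\omega$ that is universal for $\{\rho:\SD(\rho)\le\log M\}$ satisfies
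\begin{equation}
\SD(\omega)\ge\log\big(M\sqrt{2M-1}\big).
\end{equation}
If $M\ge2+\sqrt2$, then $q\chi\oplus(1-q)\psi^{(1/2)}$ is universal and attains equality.
\end{theorem}

\begin{remark}
For classical targets there is no overhead, since the erasure source with erasure probability $1/M$ is universal. The converse below uses only two targets, namely this erasure source and $\chi$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:binary} --- Elementary sources}

We use a recent result of Nuradha, Bhalerao, Hirche, Wilde, and Xu \cite[Lemma~3.5]{NBHWX26}. Any positive semi-definite matrices $\rho_0,\rho_1$ can be written as finite sums $\rho_x=\sum_i\kb{v_{x,i}}$, with some vectors possibly zero, such that
\[
\|\rho_0-\rho_1\|_1=\sum_i\big\|\kb{v_{0,i}}-\kb{v_{1,i}}\big\|_1 .
\]
We omit zero pairs and choose the phases so that $\langle v_{0,i},v_{1,i}\rangle\ge0$. Put $w_i=\|v_{0,i}\|^2+\|v_{1,i}\|^2$ and $c_i=2\langle v_{0,i},v_{1,i}\rangle/w_i$. For a source we have $\sum_iw_i=1$, and the Helstrom formula becomes
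\begin{equation}\label{eq:decomp}
1-2\pe(\rho)=\sum_iw_i\sqrt{1-c_i^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
We begin with achievability. Let $M\ge2+\sqrt2$, so that $c_\star\le1/\sqrt2$. The proposed source has $\pe=q/(2M)$, which gives the stated SD. Let $\SD(\rho)\le\log M$ and decompose $\rho$ as above, so that $\sum_iw_i\sqrt{1-c_i^2}\le b$.

Select a total weight $q$ with the largest values of $c_i$. That is, choose $z_i\in[0,1]$ and $u\in[0,1]$ such that $\sum_iz_iw_i=q$, with $z_i=1$ if $c_i>u$ and $z_i=0$ if $c_i<u$. We claim that
\begin{equation}\label{eq:top}
\sum_iz_iw_ic_i=qu+\sum_iw_i(c_i-u)_+\ge qc_\star .
\end{equation}
This is clear if $u\ge c_\star$. Otherwise let $g(u)=\sqrt{(1-u)/(1+u)}$. For all $c\in[0,1]$,
\[
(c-u)_++g(u)\sqrt{1-c^2}\ge1-u .
\]
Indeed, equality holds at $c=u$ and $c=1$, and the left side is decreasing on $[0,u]$ and concave on $[u,1]$. The sum in \eqref{eq:top} is thus at least $qu+1-u-bg(u)$. Since $qc_\star=1-b$, it remains to show that
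\[
b(1-g(u))\ge(1-q)u\qquad(0\le u\le c_\star).
\]
Equality holds at $u=0$, and also at $u=c_\star$ because $bg(c_\star)=1-c_\star$. Moreover $(1-g)/u=(1+g^2)/(1+g)$ is increasing in $g$ for $g\ge\sqrt2-1$, and hence decreasing in $u$ on $(0,1/\sqrt2]$. This proves \eqref{eq:top}.

The vectors $v_x=q^{-1/2}\sum_i\sqrt{z_i}\,v_{x,i}\otimes\ket i$ purify a source $\rho'$ with $q\rho'\le\rho$. By \eqref{eq:top}, $\|v_0+v_1\|^2\ge1+c_\star$, so Lemma~\ref{lem:pure}(a) gives $\chi\succ\rho'$. The remainder $(\rho-q\rho')/(1-q)$ is obtained from $\psi^{(1/2)}$. This proves universality.

For the converse, let $\omega$ be universal, and let $w_i,c_i$ now come from a decomposition of $\omega$. A CDS map does not decrease the fidelity between the two operators of a pair. Indeed, joint concavity, symmetry, and data processing give
\[
F(\cN(\omega)_0,\cN(\omega)_1)\ge\sum_fF(\mathcal E_f(\omega_0),\mathcal E_f(\omega_1))\ge F(\omega_0,\omega_1).
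\]
The erasure source with uniform prior and erasure probability $1/M$ has $\SD=\log M$ and fidelity $1/(2M)$. Hence
\[
\sum_iw_ic_i\le2F(\omega_0,\omega_1)\le1/M .
\]
Next, take a CDS map that converts $\omega$ into $\chi$. The two states of $\chi$ are pure, so by positivity the map sends the $i$th pair to multiples of these states. The multiples $a_0,a_1$ sum to $w_i$. Therefore $w_ic_i\le2\sqrt{a_0a_1}\,c_\star\le w_ic_\star$, and so $c_i\le c_\star$. By convexity, $1-\sqrt{1-c^2}\le qc$ on $[0,c_\star]$. Now \eqref{eq:decomp} gives $2\pe(\omega)\le q\sum_iw_ic_i\le q/M$, as required.
\end{proof}

\section{Examples}

Consider strings of $256$ bits of which at most one bit has leaked, in the sense that the conditional min-entropy is at least $255$. By Proposition~\ref{prop:classical}, all classical leaks of this kind can be produced from one source with more than $247$ bits of min-entropy. By Theorem~\ref{thm:guess}, any source that produces all quantum leaks of this kind reveals the entire string with probability at least $1/2$. If infidelity $\eps\le1/2$ is tolerated, this probability is still at least $\frac12-\sqrt{\eps(1-\eps)}$, which exceeds $0.4$ for $\eps=0.01$.

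If the promised min-entropy is $128$, a classical universal source can retain more than $121$ bits. A source that is universal for quantum side information reveals the string except with probability at most $2^{-128}$.

Next, consider $256$-bit keys with secrecy parameter $\delta=2^{-64}$. Against classical side information there is a universal key with parameter below $2^{-58}$. Against quantum side information, the optimal parameter is within $2^{-64}$ of $2^{-32}$.

Finally, take two letters and $M=5$, so that the targets have error probability at least $1/10$. An optimal universal source reveals the letter with probability $2/3$. Otherwise it emits one of two pure states with overlap $3/5$. Its error probability is $1/30$.

\section{Summary and open questions}

We have studied the least informative sources that CDS maps can dilute into all sources with a bounded amount of symmetric distinguishability. For classical side information the overhead is at most logarithmic. For quantum side information and large min-entropy $h$, the best error probability of a universal source on $n$-bit strings is asymptotic to $2^{h-n}$, and a pure unit is asymptotically optimal. For long keys with a small secrecy parameter, universality replaces the parameter by its square root. For two letters and large SD, it multiplies the number of SD-bits by a factor tending to $3/2$.

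Some cases are not settled here. When $L$ stays bounded and $k\to\infty$, the bounds in \eqref{eq:exact} do not determine the constant in front of $1/k$. For two letters and $M<2+\sqrt2$, Theorem~\ref{thm:binary} gives only a lower bound. Also, our converse for large alphabets uses a continuous family of targets, and it would be interesting to know how few are needed. In particular, are there polynomially many sources on $n$-bit strings, each with min-entropy at least $n-1$, such that every source producing all of them reveals the string with constant probability?

\begin{thebibliography}{BKNPW26}

\bibitem[BKNPW26]{BKNPW26} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

\bibitem[BN20]{BN20} S.~Bab Hadiashar and A.~Nayak. On the entanglement cost of one-shot compression. \emph{Quantum}, 4:286, 2020. arXiv:1905.02110.

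\bibitem[CJW04]{CJW04} A.~Chefles, R.~Jozsa, and A.~Winter. On the existence of physical transformations between sets of quantum states. \emph{International Journal of Quantum Information}, 2:11--21, 2004.

\bibitem[DR09]{DR09} N.~Datta and R.~Renner. Smooth entropies and the quantum information spectrum. \emph{IEEE Transactions on Information Theory}, 55:2807--2815, 2009.

\bibitem[GGH+18]{GGH18} G.~Gour, A.~Grudka, M.~Horodecki, W.~K{\l}obus, J.~{\L}odyga, and V.~Narasimhachar. Conditional uncertainty principle. \emph{Physical Review A}, 97:042130, 2018.

\bibitem[HS17]{HS17} C.~Huang and Y.~Shi. Quantum hashing is maximally secure against classical leakage. arXiv:1701.01091, 2017.

\bibitem[HT99]{HT99} U.~Haagerup and S.~Thorbj{\o}rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Documenta Mathematica}, 4:341--450, 1999.

\bibitem[JRS03]{JRS03} R.~Jain, J.~Radhakrishnan, and P.~Sen. A direct sum theorem in communication complexity via message compression. In \emph{Proceedings of ICALP}, 2003.

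\bibitem[KOV17]{KOV17} P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. \emph{IEEE Transactions on Information Theory}, 63:4037--4049, 2017.

\bibitem[KRS09]{KRS09} R.~K\"onig, R.~Renner, and C.~Schaffner. The operational meaning of min- and max-entropy. \emph{IEEE Transactions on Information Theory}, 55:4337--4347, 2009.

\bibitem[LHU13]{LHU13} W.~Liu, S.~H. Hassani, and R.~Urbanke. The least degraded and the least upgraded channel with respect to a channel family. In \emph{IEEE Information Theory Workshop}, 2013.

\bibitem[NBHWX26]{NBHWX26} T.~Nuradha, S.~Bhalerao, C.~Hirche, M.~M. Wilde, and M.~Xu. Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing. arXiv:2611.30038, 2026.

\bibitem[Ren18]{Ren18} J.~M. Renes. Duality of channels and codes. \emph{IEEE Transactions on Information Theory}, 64:577--592, 2018. arXiv:1701.05583.

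\bibitem[RU08]{RU08} T.~Richardson and R.~Urbanke. \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem[SDGWW21]{SDGWW21} R.~Salzmann, N.~Datta, G.~Gour, X.~Wang, and M.~M. Wilde. Symmetric distinguishability as a quantum resource. arXiv:2102.12512, 2021.

\bibitem[VDN92]{VDN92} D.~V. Voiculescu, K.~J. Dykema, and A.~Nica. \emph{Free Random Variables}. American Mathematical Society, 1992.

\end{thebibliography}
\end{document}
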